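\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\def\sW{{\mathsf W}}
\def\sZ{{\mathsf Z}}
\def\deq{\triangleq}
\def\eps{\varepsilon}
\def\Rex{R_{\rm excess}}

\title{Sharp limits of mutual information analysis of learning algorithms\\ with Lipschitz losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the optimal trade-off between the excess risk of a learning algorithm and its input-output mutual information, for Lipschitz losses on an arbitrary compact metric space of hypotheses.
The answer is a majorizing measure functional in which the entropy appears with exponent $2/3$.
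It gives the best guarantee that the generalization bound of Xu and Raginsky can provide for any algorithm, and a necessary and sufficient condition for that guarantee to be of order $n^{-1/2}$.
The optimum is attained by a multiscale Gibbs algorithm.
At small information budgets, the ordinary Gibbs algorithm falls short of it for every prior and temperature, by a logarithmic factor on balls of $\R^d$ and by a power of $n$ on nonparametric classes.
\end{abstract}

\section{Introduction}\label{sec:intro}
An algorithm that learns from data has to extract some information from its training set, and what it extracts limits how much it can overfit.
Building on Russo and Zou \cite{RZ}, Xu and Raginsky \cite{XR} bounded the generalization error by the mutual information $I(S;W)$ between the dataset and the output hypothesis.
They then proposed to design algorithms by minimizing the risk plus a multiple of $I(S;W)$.
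Since this objective involves the unknown data distribution, they relaxed it and arrived at the Gibbs algorithm, which they analyzed for finite and countable hypothesis spaces and for nonconvex Lipschitz losses.
This leaves two questions. How much is lost in the relaxation? And how good a guarantee can the mutual information bound give when the algorithm is chosen as well as possible?

Later work has approached these questions from two sides.
One line strengthens the bound by replacing $I(S;W)$ with another quantity, such as a chained information \cite{AAV,AA,CR} (see also \cite{AB}) or a conditional one \cite{SZ,HW}.
Another line shows that accuracy forces information to be large in particular problems, namely thresholds \cite{BMNSY,LM} and high-dimensional convex optimization \cite{Livni,ADHLR}; see also \cite{Yueksel}.
For a choice among $k$ unrelated hypotheses, the fingerprinting method of Steinke and Ullman \cite{SU} and the bounds for the Gibbs algorithm show that excess risk $\alpha$ costs about $\log^2k/(n\alpha^2)$ nats; the same quadratic dependence appears for replicable learning \cite{Bun}.
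We know of no earlier matching bounds for general hypothesis spaces.

In this paper, we answer both questions for Lipschitz losses on every compact metric space, at every sample size and every price of information.
When the entropy of the space at scale $r$ is of order $r^{-p}$, the analysis in \cite{XR} guarantees an excess risk of order $n^{-1/(2+p)}$.
We show that the same generalization bound, applied to a better algorithm, gives $n^{-1/2}$ for $p<1$ and $n^{-1/(1+p)}$ for $p>1$, and that no algorithm makes it give more.
The minimax rate remains $n^{-1/2}$ up to $p=2$, so the bound is rate-optimal for $p<1$ and for no $p>1$.
Our lower bounds concern the hardest Lipschitz loss on the given space. A particular loss, for instance a convex one, may be easier.

Several ingredients are borrowed.
The algorithm applies the exponential mechanism \cite{MT} repeatedly on shrinking sets, in the spirit of \cite{AA,CGGG,GTU}, and its information is bounded one sample at a time, as in \cite{RRTWX,FS}.
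The lower bound combines the beta priors of \cite{SU} with Talagrand's greedy partitioning scheme \cite{Tal96}.
What is new is the functional that governs the trade-off, and the proof that the costs of different scales add up in the same way for our algorithm and for every competitor.

We close this section with the setting.
The hypothesis space is a compact metric space $(\sW,\rho)$ of diameter $1$. We write $B(w,r)$ for the closed ball and $N(r)$ for the least number of balls of radius $r$ that cover $\sW$.
The loss $\ell(\cdot,z)$ is $1$-Lipschitz with values in $[0,1]$; other diameters and Lipschitz constants are handled by rescaling.
To treat all such losses at once, we let the instance space $\sZ$ be the set of all $1$-Lipschitz functions $z:\sW\to[0,1]$, with $\ell(w,z)=z(w)$.
The dataset $S=(Z_1,\ldots,Z_n)$ has law $\mu^{\otimes n}$, and an algorithm is a Markov kernel $P_{W|S}$. The population and empirical risks are
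\begin{align}
L_\mu(w)\deq\E[\ell(w,Z)],\qquad L_S(w)\deq\frac1n\sum_{i=1}^n\ell(w,Z_i).
\end{align}
We put ${\rm gen}\deq\E[L_\mu(W)-L_S(W)]$ and $\Rex\deq\E[L_\mu(W)]-\inf_wL_\mu(w)$.
By \cite[Theorem~1]{XR}, if $\ell(w,Z)$ is $\sigma$-subgaussian for every $w$, then
\begin{align}\label{eq:XR}
|{\rm gen}|\le\sqrt{2\sigma^2I(S;W)/n},
\end{align}
and we may always take $\sigma=1/2$.
Logarithms are natural. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants.

\section{The price of input-output mutual information}\label{sec:price}
There are three natural ways to measure the trade-off.
The first charges $1/\beta$ per nat, where $\beta\in(0,\infty]$:
\begin{align}
V_n(\beta)\deq\inf_{P_{W|S}}\sup_\mu\Big(\Rex+\frac1\beta I(S;W)\Big).
\end{align}
In particular, $V_n(\infty)$ is the minimax excess risk.
The second imposes a budget. As in \cite{XR}, call an algorithm $\eps$-stable if $\sup_\mu I(S;W)\le\eps$, and let
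\begin{align}
R_n(\eps)\deq\inf_{\eps\text{-stable }P_{W|S}}\ \sup_\mu\Rex .
\end{align}
The third is the best bound on the excess risk that can be certified by adding \eqref{eq:XR} to the empirical risk:
\begin{align}
C_n\deq\inf_{P_{W|S}}\sup_\mu\Big(\E[L_S(W)]+\sqrt{\frac{I(S;W)}{2n}}-\inf_wL_\mu(w)\Big).
\end{align}

All three will be expressed through one geometric quantity. Let
\begin{align}
\varphi(r,h)\deq r\sqrt{\frac hn}+\Big(\frac{r^2h^2}{n\beta}\Big)^{1/3},\qquad c(r,h)\deq\min\{r,\varphi(r,h)\}.
\end{align}
One should think of $c(r,h)$ as the cost of choosing among $e^h$ hypotheses at mutual distance $r$, where the option of choosing blindly costs $r$.
For a probability measure $Q$ on $\sW$, let $H_Q(w,r)\deq-\log Q(B(w,r))$, and define
\begin{align}\label{eq:F}
F_n(\beta)\deq\inf_Q\sup_{w\in\sW}\int_0^1c\big(r,H_Q(w,r)\big)\frac{{\rm d}r}{r}.
\end{align}

We will use the following properties throughout.
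The function $c$ is nondecreasing in both arguments. It is concave in $h$ and vanishes at $h=0$, so it is subadditive in $h$. For $0<t\le1$,
\begin{align}\label{eq:scale}
t\,c(r,h)\le c(tr,h)\le t^{2/3}c(r,h),\qquad F_n(\beta)\le F_n(t\beta)\le t^{-1/3}F_n(\beta).
\end{align}
In particular, the integrand $c(r,H_Q(w,r))/r$ is nonincreasing in $r$.
The space contains $N(2r)$ points at mutual distances greater than $2r$, and one of them has $H_Q(w,r)\ge\log N(2r)$. Hence
\begin{align}\label{eq:sud}
F_n(\beta)\ge c\big(r,\log N(2r)\big)\quad(0<r\le1),\qquad\text{and so}\qquad F_n(\beta)\gtrsim c(1,1).
\end{align}

\section{Characterizing the trade-off via majorizing measures}

\subsection{An estimate for Gibbs sampling on a tree}
We begin with a family of algorithms.
Consider a finite rooted tree whose nodes are nonempty subsets of $\sW$. The root is $\sW$, and the children of each internal node partition it.
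Each node $u$ carries a number $\Delta_u\ge{\rm diam}(u)$. Each internal node also carries an inverse temperature $b_u>0$ and a number $h_u$ such that $u$ has at most $e^{h_u}$ children.
The \emph{multiscale Gibbs algorithm} starts at the root and moves from $u$ to its child $v$ with probability proportional to
\begin{align}
\exp\Big(-b_u\inf_{w\in v}L_S(w)\Big).
\end{align}
On reaching a leaf $U$, it outputs a point of $U$ fixed in advance.

\begin{lemma}[proved in Appendix~\ref{app:tree}]\label{lm:tree}
For every $\mu$, with sums taken over the internal nodes that the algorithm visits,
\begin{align}
\Rex\le\E\Big[\Delta_U+\sum_u\Big(\frac{h_u}{b_u}+\frac{b_u\Delta_u^2}{2n}\Big)\Big],\qquad
I(S;W)\le\E\Big[\sum_u\frac{b_u^2\Delta_u^2}{2n}\Big].
\end{align}
\end{lemma}
The information spent at a node scales with the square of its diameter. The algorithm can therefore afford a much lower temperature at fine scales than at coarse ones.

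\subsection{Upper bound on $V_n(\beta)$}
Any prior $Q$ yields a tree in which a hypothesis is reached quickly when its neighborhoods have large mass.
Optimizing the temperature at each node gives the following.
\begin{theorem}[proved in Appendix~\ref{app:upper}]\label{th:upper}
For all $n\ge1$ and $\beta\in(0,\infty]$, there is a multiscale Gibbs algorithm that satisfies $\Rex+I(S;W)/\beta\lesssim F_n(\beta)$ under every $\mu$.
\end{theorem}

\subsection{A matching lower bound}
Our main result is that nothing does better.
\begin{theorem}[proved in Appendix~\ref{app:lower}]\label{th:lower}
For all $n\ge1$ and $\beta\in(0,\infty]$, there is a finite set $\sZ_0\subset\sZ$ of functions with values in $[1/4,3/4]$ such that every algorithm satisfies $\Rex+I(S;W)/\beta\gtrsim F_n(\beta)$ under some $\mu$ supported on $\sZ_0$. Consequently, on every compact metric space of diameter $1$,
\begin{align}\label{eq:main}
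V_n(\beta)\asymp\inf_Q\sup_{w\in\sW}\int_0^1\min\bigg\{1,\ \sqrt{\frac{H_Q(w,r)}{n}}+\frac{H_Q(w,r)^{2/3}}{(n\beta r)^{1/3}}\bigg\}\,{\rm d}r .
\end{align}
\end{theorem}
The square-root term is a truncated form of the Fernique--Talagrand functional \cite{Tal96}, and it is present even when information is free. The other term is the price of information.

\subsection{Stable algorithms and the limit of the generalization bound}
The other two quantities of Section~\ref{sec:price} follow from \eqref{eq:main}.
\begin{corollary}[proved in Appendix~\ref{app:cor}]\label{co:RC}
For all $n\ge1$ and $\eps>0$,
\begin{align}
R_n(\eps)\asymp\alpha_*,\qquad C_n\asymp\inf_{\beta>0}\Big(F_n(\beta)+\frac\beta n\Big),
\end{align}
where $\alpha_*$ is the unique positive solution of $F_n(\eps/\alpha)=\alpha$.
\end{corollary}
In particular, we can say exactly when \eqref{eq:XR} is able to certify the parametric rate. Let
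\begin{align}
\Phi\deq\inf_Q\sup_{w\in\sW}\int_0^1r^{-1/3}H_Q(w,r)^{2/3}\,{\rm d}r\ \in(0,\infty].
\end{align}
\begin{corollary}[proved in Appendix~\ref{app:cor}]\label{co:Phi}
For every $\eps\in(0,1]$,
\begin{align}
\sup_n\sqrt n\,C_n\asymp\liminf_{n\to\infty}\sqrt n\,C_n\asymp\Phi^{3/4},\qquad
\sup_n\sqrt{n\eps}\,R_n(\eps)\asymp\liminf_{n\to\infty}\sqrt{n\eps}\,R_n(\eps)\asymp\Phi^{3/2}.
\end{align}
\end{corollary}
Thus three statements are equivalent: $\Phi$ is finite; the bound \eqref{eq:XR} certifies the rate $n^{-1/2}$ for some algorithm; and that rate is attained by an algorithm whose information stays below one nat.

\section{Hypothesis spaces and learning algorithms}
We now evaluate the trade-off in examples, and then compare it with what the Gibbs algorithm and private algorithms achieve.

\subsection{Covering numbers}
\begin{corollary}[proved in Appendix~\ref{app:cover}]\label{co:cover}
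We have
\begin{align}
\sup_{0<r\le1}c\big(r,\log N(r)\big)\lesssim F_n(\beta)\lesssim\int_0^1c\big(r,\log N(r)\big)\frac{{\rm d}r}{r}.
\end{align}
If $\sW$ is a compact group with a left-invariant metric, the second inequality can be reversed.
\end{corollary}
For a ball of diameter $1$ in any norm on $\R^d$, we have $(2r)^{-d}\le N(r)\le(1+1/r)^d$. Both sides are then of order $c(1,d)$, and Corollary~\ref{co:RC} gives
\begin{align}\label{eq:ball}
C_n\asymp\min\Big\{1,\sqrt{\frac dn}\Big\},\qquad R_n(\eps)\asymp\min\Big\{1,\sqrt{\frac dn}+\frac d{\sqrt{n\eps}}\Big\}.
\end{align}
So the logarithmic factor that quantization introduces in \cite[Section~4.1]{XR} can be removed without changing the generalization bound, and without convexity.

\subsection{Nonparametric hypothesis spaces}
Suppose $\log N(r)\asymp r^{-p}$ for small $r$. For example, a H\"older ball of smoothness $s$ on $[0,1]^d$ with the uniform metric has $p=d/s$ \cite{KT}.
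In this subsection, constants may depend on the space.
For $n\beta\ge1$ and $p\notin\{1,2\}$, the two bounds of Corollary~\ref{co:cover} agree:
\begin{align}
F_n(\beta)\asymp n^{-1/\max\{2,p\}}+(n\beta)^{-1/\max\{3,2p+1\}}.
\end{align}
The resulting rates are listed below, with $\eps$ a small constant.
The third row is $\inf_r(r+\sqrt{\log N(r)/n})$, which is what quantization or the Gibbs algorithm yields with the estimates of \cite{XR}. The last row comes from Theorem~\ref{th:gibbs} below.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p<1$ & $1<p<2$ & $p>2$\\
\midrule
Minimax excess risk $V_n(\infty)$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/p}$\\
Best certified risk $C_n$ & $n^{-1/2}$ & $n^{-1/(1+p)}$ & $n^{-1/(1+p)}$\\
Risk certified by the methods of \cite{XR} & $n^{-1/(2+p)}$ & $n^{-1/(2+p)}$ & $n^{-1/(2+p)}$\\
\midrule
Best $\eps$-stable algorithm $R_n(\eps)$ & $n^{-1/2}$ & $n^{-1/(2p)}$ & $n^{-1/(2p)}$\\
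Best $\eps$-stable Gibbs algorithm & $n^{-1/(2+2p)}$ & $n^{-1/(2+2p)}$ & $n^{-1/(2+2p)}$\\
\bottomrule
\end{tabular}
\end{center}
At $p=1$ all scales can contribute equally.
For the group $\{0,1\}^{\mathbb N}$ with $\rho(w,w')=1/\min\{i:w_i\ne w_i'\}$, Corollary~\ref{co:cover} gives $F_n(\beta)\asymp n^{-1/2}+(n\beta)^{-1/3}\log(en\beta)$. Hence $C_n\asymp(\log n)^{3/4}/\sqrt n$ for $n\ge2$.

\subsection{Gibbs algorithm}
The relaxation in \cite[Theorem~5]{XR} leads to $P_{W|S}({\rm d}w)\propto e^{-\gamma L_S(w)}Q({\rm d}w)$, for a prior $Q$ and an inverse temperature $\gamma\ge0$.
Let $G_n(\eps)$ be the infimum of $\sup_\mu\Rex$ over all pairs $(Q,\gamma)$ for which this algorithm is $\eps$-stable.
The stability constraint refers to the true mutual information, so the next result does not depend on how that information is estimated.
\begin{theorem}[proved in Appendix~\ref{app:gibbs}]\label{th:gibbs}
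There is a universal $\eps_0>0$ such that, for all $n\ge1$ and $0<\eps\le\eps_0$,
\begin{align}
G_n(\eps)\asymp\inf_{r>0}\Big(r+\frac{\log N(r)}{\sqrt{n\eps}}\Big).
\end{align}
\end{theorem}
No prior does better than the uniform distribution on a single cover.
On a ball in $\R^d$ with $x=d/\sqrt{n\eps}\le1/2$, this gives $G_n(\eps)\asymp x\log(1/x)$, whereas $R_n(\eps)\asymp x$ by \eqref{eq:ball}.
On nonparametric spaces the gap is a power of $n$.

\subsection{Differentially private algorithms}
An algorithm is $\eta$-zCDP \cite{BS} if, for every $a>1$, the R\'enyi divergence of order $a$ between its output laws on any two datasets differing in one instance is at most $a\eta$.
This worst-case requirement implies $n\eta$-stability. For Lipschitz learning it costs no more.
\begin{corollary}[proved in Appendix~\ref{app:dp}]\label{co:dp}
The minimax excess risk of $\eta$-zCDP algorithms is $\asymp R_n(n\eta)$.
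\end{corollary}
Corollary~\ref{co:RC} therefore also determines the optimal risk of zCDP learning with Lipschitz losses on every compact metric space.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{lm:tree}}\label{app:tree}
Write $m_u=\inf_{w\in u}L_S(w)$, so that $m_u$ is the minimum of $m_v$ over the children $v$ of $u$.
Given $S$, the transition law at $u$ minimizes $\E[m_v]-H(v)/b_u$, where $H(v)\le h_u$ is its Shannon entropy. Comparing with a point mass gives $\E[m_v]\le m_u+h_u/b_u$.
Also $L_S(W)\le m_U+\Delta_U$, and $\E[m_\sW]\le\inf_wL_\mu(w)$. Summing along the path,
\begin{align}\label{eq:fit}
\E[L_S(W)]\le\inf_wL_\mu(w)+\E\Big[\Delta_U+\sum_u\frac{h_u}{b_u}\Big].
\end{align}

Now change one instance of the dataset. On the set $u$, the change in $L_S$ takes values in an interval of length $2\Delta_u/n$. The change in $m_v$ lies in the same interval for every child $v$.
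If $p$ and $q$ are the transition laws at $u$ before and after the change, then $\log(p/q)$ ranges over an interval of length $\omega_u=2b_u\Delta_u/n$.
Hoeffding's lemma and Pinsker's inequality give
\begin{align}\label{eq:step}
D(p\|q)=\log\E_p\exp\Big(\log\frac qp-\E_p\log\frac qp\Big)\le\frac{\omega_u^2}8,\qquad\|p-q\|_{\rm TV}\le\frac{\omega_u}4 .
\end{align}

Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy, and let $W^{(i)}$ be the output on $S^{(i)}$.
Couple the two runs optimally at each node they share. If they separate at $u$, then $\rho(W,W^{(i)})\le\Delta_u$.
The usual stability identity \cite{BE} yields
\begin{align}
{\rm gen}=\frac1n\sum_{i=1}^n\E\big[\ell(W^{(i)},Z_i)-\ell(W,Z_i)\big]\le\E\Big[\sum_u\Delta_u\frac{\omega_u}4\Big].
\end{align}
Together with \eqref{eq:fit}, this is the first claim.

For the second, let $S_{-i}$ be $S$ without $Z_i$. We use independence of the $Z_i$, then convexity of relative entropy, and then the chain rule along the path with \eqref{eq:step}:
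\begin{align}\label{eq:erasure}
I(S;U)\le\sum_{i=1}^nI(Z_i;U|S_{-i})\le\sum_{i=1}^n\E\big[D(P_{U|S}\|P_{U|S^{(i)}})\big]\le n\,\E\Big[\sum_u\frac{\omega_u^2}8\Big].
\end{align}
Since $W$ is a function of $U$, the claim follows.

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
First let $\beta<\infty$. Fix $Q$ such that the integral in \eqref{eq:F} is at most $2F_n(\beta)$ for every $w$, and put $q_i=2^{-i-3}$.
Each node $u$ of our tree has a label $(i,g)$, and we set $\Delta_u=2^{-i}$ and $h_u=2^{g+1}$. The root has label $(0,0)$.
A node is a leaf if $\varphi(\Delta_u,h_u)\ge\Delta_u$.

Any other node is split as follows.
Call $w\in u$ heavy if $H_Q(w,q_i)\le2^g$, and take a maximal set of heavy points at mutual distances greater than $2q_i$.
The balls of radius $q_i$ around them are disjoint, so there are at most $e^{2^g}$ of them.
Intersect the balls of radius $2q_i$ around these points with $u$, and make them disjoint. This gives children of diameter at most $2^{-i-1}$, which we label $(i+1,0)$.
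The rest of $u$ contains no heavy point. It is one more child, labeled $(i,g+1)$. Empty children are discarded.
There are at most $e^{2^g}+1\le e^{h_u}$ children.
The tree is finite, because an internal node has $h_u<n$ and $\Delta_u>1/(n\beta)$.

Write $\varphi_u=\varphi(\Delta_u,h_u)$ and choose $b_u=h_u/\varphi_u$. Then
\begin{align}\label{eq:three}
\frac{h_u}{b_u}=\varphi_u,\qquad\frac{b_u\Delta_u^2}{2n}\le\frac{\varphi_u}2,\qquad\frac{b_u^2\Delta_u^2}{2n\beta}\le\frac{\varphi_u}2 .
\end{align}
By Lemma~\ref{lm:tree}, it suffices to show that every path from the root to a leaf $U$ satisfies
\begin{align}\label{eq:path}
\Delta_U+\sum_u\varphi_u\lesssim F_n(\beta).
\end{align}

Fix $w\in U$. The nodes of the path with first label $i$ have second labels $0,\ldots,g_i$.
If $g_i\ge1$, then $w$ was not heavy at $(i,g_i-1)$. In all cases, therefore, $2^{g_i+1}\le2+4H_Q(w,q_i)$.
At internal nodes, $\varphi_u=c(\Delta_u,h_u)$, and this grows by a factor of at least $\sqrt2$ when $g$ increases by one. At the leaf, $\Delta_U=c(\Delta_U,h_U)$.
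By subadditivity and \eqref{eq:scale}, the left side of \eqref{eq:path} is at most a constant times
\begin{align*}
\sum_{i\ge0}c\big(2^{-i},2+4H_Q(w,q_i)\big)\lesssim c(1,1)+\sum_{i\ge0}c\big(q_i,H_Q(w,q_i)\big)\le c(1,1)+2\int_0^1c\big(r,H_Q(w,r)\big)\frac{{\rm d}r}r .
\end{align*}
With \eqref{eq:sud}, this proves \eqref{eq:path}.

For $\beta=\infty$, note that $c(r,h)=r$ whenever $h\ge n$. Hence $F_n(\beta')\le F_n(\infty)+\int_0^1(n/(\beta'r))^{1/3}{\rm d}r$, and we may use the algorithm for a sufficiently large finite $\beta'$.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We first find a well-separated tree in $\sW$ that carries a constant fraction of $F_n(\beta)$, and then place a random loss on it.

Fix $J\ge1$ with $16^{-J}\le c(1,1)$.
A \emph{packing tree} is a finite rooted tree in which each node $u$ has a center $x_u\in\sW$ and a radius $r_u\in\{16^{-j}:j\ge0\}$, subject to the following rules.
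Internal nodes have $r_u>16^{-J}$. The children of $u$ have radius $r_u/256$. Their centers lie in $B(x_u,r_u)$, at mutual distances greater than $r_u/16$.

For an internal node $u$, let $h_u$ be the logarithm of its number of children, and let $c_u=c(r_u,h_u)$.
The \emph{value} of the tree is the minimum of $\sum_uc_u$ over paths from the root to a leaf.
By compactness, only finitely many values occur. Let $\tau$ be the largest.
Two points at distance $1$ show that
\begin{align}\label{eq:taumin}
\tau\ge c(1,\log2)\ge\sqrt{(\log2)/n}.
\end{align}
We need two lemmas. The proof of the first follows Talagrand's scheme \cite{Tal96}.

\begin{lemma}\label{lm:pack}
$F_n(\beta)\lesssim\tau$.
\end{lemma}
\begin{proof}
Put $r_j=16^{-j}$. Let $\tau_j(x)$ be the largest value of a packing tree whose root has center $x$ and radius $r_j$, so that $\tau_j=0$ for $j\ge J$.
We build nested partitions of levels $0,\ldots,J$. Each cell of level $j$ contains its center and lies within distance $r_j$ of it. Level $0$ is $\{\sW\}$, with any center.

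Given a cell $A$ of level $j<J$, define its subcells $A_1,A_2,\ldots$ in turn.
Choose $y_l$ to maximize $\tau_{j+2}$ over $A\setminus(A_1\cup\cdots\cup A_{l-1})$, and let $A_l$ be the part of this set within distance $r_{j+1}$ of $y_l$. Its center is $y_l$.
The process terminates by compactness.

For $w\in\sW$, let $x_j$ be the center of its cell of level $j$, and let $l_j$ be the index of its cell of level $j+1$.
Attach optimal trees rooted at $y_1,\ldots,y_{l_j}$ to the root $x_j$. This is a packing tree.
The greedy choice ensures $\tau_{j+2}(y_l)\ge\tau_{j+2}(x_{j+2})$ for all $l\le l_j$, since $x_{j+2}\in A_{l_j}$. Therefore
\begin{align*}
\tau_j(x_j)\ge c(r_j,\log l_j)+\tau_{j+2}(x_{j+2}),
\end{align*}
where the last term is read as $0$ if $j+2\ge J$.
Summing separately over even and odd $j$ gives $\sum_{j<J}c(r_j,\log l_j)\le2\tau$.

Place mass $2^{-j-1}\prod_{i<j}(2l_i^2)^{-1}$ at the center of each cell of level $j$, where the $l_i$ are the indices leading to that cell.
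The total mass is at most $1$; complete it to a probability measure $Q$.
For $j<J$ and $r\ge r_{j+1}$, we have $H_Q(w,r)\le2j+3+2\sum_{i\le j}\log l_i$. By subadditivity and \eqref{eq:scale},
\begin{align*}
\int_0^1c\big(r,H_Q(w,r)\big)\frac{{\rm d}r}r
&\lesssim r_J+\sum_{j<J}\Big((2j+3)c(r_j,1)+\sum_{i\le j}c(r_j,\log l_i)\Big)\\
&\lesssim c(1,1)+\sum_{i<J}c(r_i,\log l_i).
\end{align*}
This is $\lesssim\tau$, by \eqref{eq:taumin} and the preceding paragraph.
\end{proof}

The second lemma collects two properties of the beta prior, which is used here as in \cite{SU}.
Let $\pi_t$ be the law on $[-1,1]$ with density proportional to $(1-\theta^2)^{t-1}$.

\begin{lemma}\label{lm:beta}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] Let $\theta\sim\pi_t$ and, given $\theta$, let $\bar Y$ be the average of $n$ independent signs of mean $\theta$. If a bounded random variable $g$ is conditionally independent of $\theta$ given the signs, then $\E[\theta g]=\frac n{2t}\E[(\bar Y-\theta)g]$.
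\item[(b)] If $k\ge2$ and $t\ge\log k$, the maximum $M$ of $k$ independent draws from $\pi_t$ satisfies $\E M\ge\frac1{88}\sqrt{(\log k)/t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The posterior mean of $\theta$ is $n\bar Y/(n+2t)$, so $(n+2t)\E[\theta g]=n\E[\bar Yg]$. Rearrange.

(b) The normalizing integral of $\pi_t$ is at most $\min\{2,\sqrt{\pi/(t-1)}\}\le3/\sqrt t$. Also $(1-\theta^2)^{t-1}\ge e^{-2t\theta^2}$ for $|\theta|\le1/2$.
With $x=\frac14\sqrt{(\log k)/t}$, integration over $[x,2x]$ gives $\PP[\theta>x]\ge\frac1{12}\sqrt{(\log k)/k}$.
Hence $\PP[M>x]\ge1-\exp(-\sqrt{k\log k}/12)\ge1/11$.
For $y>0$, symmetry gives $\PP[M<-y]=\PP[\theta>y]^k\le\frac12\PP[M>y]$. Thus $\E M\ge\frac12x\,\PP[M>x]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Pruning.}
Take a packing tree of value $\tau$, and keep at most $\lceil e^n\rceil$ children of each node. This does not change any remaining $c_u$, because $c(r,h)=r$ for $h\ge n$. Now $h_u\le2n$.
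Each $c_u$ is at most $\tau$, since $u$ and its children alone form a packing tree.
On each path, at the first node where the running sum of the $c_u$ reaches $\tau$, turn the children of that node into leaves.
Every path from the root to a leaf, and every internal node, then satisfies
\begin{align}\label{eq:balanced}
\tau\le\sum_uc_u\le2\tau,\qquad r_u\sqrt{h_u/n}\le\sqrt2\,c_u .
\end{align}

\emph{The losses.}
For a node $v$ with parent $u$, put $s_v=4r_v=r_u/64$ and
\begin{align*}
\psi_v(w)=\min\big\{s_v,\ \big(2s_v-\rho(w,x_v)\big)_+\big\}.
\end{align*}
The balls $B(x_v,2s_v)$ of siblings are disjoint. The ball $B(x_{v'},2s_{v'})$ of a descendant $v'$ of $v$ lies in the open ball of radius $s_v$ about $x_v$.
Hence, for each $w$, the nodes with $\psi_v(w)>0$ lie on a single path. If $w$ is the center of a leaf, then $\psi_v(w)=s_v$ along the path to that leaf and $\psi_v(w)=0$ elsewhere.

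Call $v$ \emph{marked} if it has a sibling. For a vector $y$ of signs indexed by the marked nodes, let
\begin{align}
z_y(w)=\frac12-\sum_vy_v\psi_v(w).
\end{align}
Here and below, sums over $v$ run over marked nodes. The values of $z_y$ lie in $[1/4,3/4]$.

To see that $z_y$ is $1$-Lipschitz, embed $\sW$ isometrically in a Banach space and extend each $\psi_v$ by the same formula.
The closed shells $\{s_v\le\rho(\cdot,x_v)\le2s_v\}$ are pairwise disjoint there, by the triangle inequality, and $\psi_v$ is locally constant off its shell.
So $z_y$ is locally $1$-Lipschitz, and therefore $1$-Lipschitz along every segment.
Let $\sZ_0$ be the set of all the $z_y$.

\emph{The prior.}
Let $\kappa=10^{-6}$. For a node $u$ with at least two children, put
\begin{align*}
a_u=\frac{c_u}{r_u}\le1,\qquad t_u=\frac{h_u}{(\kappa a_u)^2}\ge\max\{1,h_u\},\qquad\lambda_u=\frac n{2t_u}=\frac{\kappa^2na_u^2}{2h_u}.
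\end{align*}
For each marked $v$ with parent $u$, draw $\theta_v\sim\pi_{t_u}$ independently.
Let $\mu_\theta$ be the law of $z_Y$, where the signs $Y_v$ are independent with means $\theta_v$. Under $\mu_\theta$,
\begin{align}\label{eq:exc}
\Rex=\max_w\sum_v\theta_v\psi_v(w)-\E\Big[\sum_v\theta_v\psi_v(W)\,\Big|\,\theta\Big].
\end{align}
We average both terms over $\theta$.

\emph{The best hypothesis.}
Descend from the root, moving at each branching to the child with the largest $\theta_v$, and take the center of the leaf that is reached.
The event that $u$ is visited is independent of the parameters of its children. Lemma~\ref{lm:beta}(b) and \eqref{eq:balanced} give
\begin{align}\label{eq:best}
\E\Big[\max_w\sum_v\theta_v\psi_v(w)\Big]\ge\E\Big[\sum_{u\text{ visited}}\frac{r_u}{64}\cdot\frac{\kappa a_u}{88}\Big]\ge\frac{\kappa\tau}{6000}.
\end{align}

\emph{The algorithm.}
Let $X_v$ be the average of the $n$ sampled signs at $v$, minus $\theta_v$. Given $\theta$, the $X_v$ are independent, centered and $n^{-1/2}$-subgaussian.
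Writing $u$ for the parent of $v$, Lemma~\ref{lm:beta}(a) gives
\begin{align}\label{eq:finger}
\E\Big[\sum_v\theta_v\psi_v(W)\Big]=\E\Big[\sum_v\lambda_uX_v\psi_v(W)\Big].
\end{align}
Say that $u$ is of type 1 if $a_u\le2\sqrt{h_u/n}$, and of type 2 otherwise.
For type 1, $\lambda_u\le2\kappa^2$.
For type 2, the definition of $c$ forces $\beta<\infty$ and $a_u^3\le8h_u^2/(n\beta r_u)$, so that $\beta\lambda_u^2r_u^2/n\le2\kappa^4c_u$.

Let $T(w)$ be the part of $\sum_v\lambda_uX_v\psi_v(w)$ with parents of type 2.
For fixed $w$, only one path contributes, and $\psi_v\le r_u$. Therefore
\begin{align*}
\log\E\big[e^{\beta T(w)}\,\big|\,\theta\big]\le\frac{\beta^2}{2n}\sum_u\lambda_u^2r_u^2\le2\beta\kappa^4\tau ,
\end{align*}
where $u$ runs over the type 2 nodes of that path.
Write $I_\theta$ for $I(S;W)$ under $\mu_\theta$. It equals the information between $W$ and the sampled signs, because $W$ depends on them only through $S$.
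The Donsker--Varadhan inequality gives
\begin{align}\label{eq:type2}
\E[T(W)\,|\,\theta]\le I_\theta/\beta+2\kappa^4\tau .
\end{align}

For type 1 we use a union bound. Let $M_v$ be the sum of $h_{u'}$ over the proper ancestors $u'$ of $v$.
Then $e^{-M_v}$ is the probability that a uniformly random descent passes through $v$. It is at most $2^{-m}$ if $v$ is the $m$th marked node on its path. Hence $\sum_ve^{-2M_v}\le\sum_{m\ge1}2^{-m}=1$.
Put $\xi=\max_v(nX_v^2/4-M_v)_+$. Hoeffding's inequality gives $\PP[\xi>x]\le2e^{-2x}$, so $\E\sqrt\xi\le1$.
Moreover, $|X_v|\le2(\sqrt{M_v}+\sqrt\xi)/\sqrt n$.
The radii decrease by a factor of $256$ along a path, and $\sqrt{M_v}\le\sum_{u'}\sqrt{h_{u'}}$. So on every path, by \eqref{eq:balanced},
\begin{align*}
\sum_vr_u|X_v|\le2\cdot\frac{256}{255}\Big(\sum_{u'}r_{u'}\sqrt{\frac{h_{u'}}n}+\sqrt{\frac\xi n}\Big)\le6\tau+3\sqrt{\frac\xi n}.
\end{align*}
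By \eqref{eq:taumin}, the right side has expectation at most $10\tau$.
The type 1 terms thus contribute at most $20\kappa^2\tau$ to \eqref{eq:finger}.

Combining this with \eqref{eq:exc}--\eqref{eq:type2}, the average of $\Rex+I_\theta/\beta$ over $\theta$ is at least $(\kappa/6000-22\kappa^2)\tau\ge10^{-10}\tau$.
Lemma~\ref{lm:pack} proves the lower bound, and \eqref{eq:main} follows with Theorem~\ref{th:upper}.
\end{proof}

\section{Proofs of Corollaries~\ref{co:RC} and~\ref{co:Phi}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{co:RC}]
By \eqref{eq:scale}, $F_n(\eps/\alpha)/\alpha$ is continuous in $\alpha$ and strictly decreases from $\infty$ to $0$. So $\alpha_*$ is well defined.
Take $\beta=\eps/(t\alpha_*)$ with $t\ge1$. Then $F_n(\beta)\le t^{1/3}\alpha_*$.
For a large universal $t$, Theorem~\ref{th:upper} gives an algorithm with $\Rex+I(S;W)/\beta\le t\alpha_*$. It is $\eps$-stable, so $R_n(\eps)\le t\alpha_*$.

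Conversely, suppose an $\eps$-stable algorithm has worst-case excess risk $R<\alpha_*$. Theorem~\ref{th:lower} with $\beta=\infty$ shows that $R>0$.
With $\beta=\eps/R$, it gives $2R\gtrsim F_n(\eps/R)\ge(R/\alpha_*)^{1/3}\alpha_*$. Hence $R\gtrsim\alpha_*$.

Next, write $g=\sqrt{I(S;W)/(2n)}$. The expression that defines $C_n$ equals $\Rex-{\rm gen}+g$.
By \eqref{eq:XR}, it is at most $\Rex+2g\le\Rex+I(S;W)/\beta+\beta/(2n)$, and Theorem~\ref{th:upper} gives the upper bound on $C_n$.

For the lower bound, suppose an algorithm keeps this expression at most $C$ for all $\mu$, where $C>0$.
If the losses lie in $[1/4,3/4]$, then \eqref{eq:XR} with $\sigma=1/4$ gives $|{\rm gen}|\le g/2$. For such $\mu$ we obtain $\Rex\le C$ and $I(S;W)\le8nC^2$.
Theorem~\ref{th:lower} with $\beta=nC$ yields $F_n(\beta)+\beta/n\lesssim C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:Phi}]
By Jensen's inequality, $\int_0^1H^{1/2}{\rm d}r\le(\int_0^1r^{-1/3}H^{2/3}{\rm d}r)^{3/4}$. Hence
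\begin{align*}
F_n(\beta)\le\Phi^{3/4}n^{-1/2}+\Phi(n\beta)^{-1/3}.
\end{align*}
Two points at distance $1$ show that $\Phi\gtrsim1$.
Corollary~\ref{co:RC} then gives $C_n\lesssim\Phi^{3/4}/\sqrt n$, by taking $\beta=\Phi^{3/4}\sqrt n$. It also gives $R_n(\eps)\lesssim\Phi^{3/2}/\sqrt{n\eps}$ for $\eps\le1$.

For the converse, we claim that along any sequence of pairs $(n,\beta)$ with $m=n\beta\to\infty$,
\begin{align}\label{eq:fatou}
\liminf m^{1/3}F_n(\beta)\ge\Phi .
\end{align}
Pass to a subsequence that attains the lower limit, and along which measures $Q_m$ that are optimal in \eqref{eq:F} up to a factor $1+o(1)$ converge weakly to some $Q$.
Balls are closed, so $H_Q(w,r)\le\liminf H_{Q_m}(w,r)$.
For each $w$, apply Fatou's lemma to $\min\{m^{1/3},r^{-1/3}H_{Q_m}(w,r)^{2/3}\}$. This proves \eqref{eq:fatou}.

If $C_n\le K/\sqrt n$ infinitely often, then $F_n(K'\sqrt n)\le K'/\sqrt n$ infinitely often, with $K'\asymp K$. So \eqref{eq:fatou} gives $\Phi\lesssim K^{4/3}$.
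If $R_n(\eps)\le K/\sqrt{n\eps}$ infinitely often, then $F_n(\eps/\alpha)\le\alpha$ infinitely often, with $\alpha=K'/\sqrt{n\eps}$ and $K'\asymp K$. So \eqref{eq:fatou} gives $\Phi\lesssim K^{2/3}$.
\end{proof}

\section{Proof of Corollary~\ref{co:cover}}\label{app:cover}
The lower bound follows from \eqref{eq:sud} and \eqref{eq:scale}.
For the upper bound, let $Q$ give weight $2^{-j}$ to the uniform distribution on the centers of a minimal cover of radius $2^{-j}$, for each $j\ge1$.
Then $H_Q(w,r)\le j+\log N(2^{-j})$ for $r\ge2^{-j}$. Hence $F_n(\beta)\lesssim c(1,1)+\sum_jc(2^{-j},\log N(2^{-j}))$.
Both terms are bounded by a constant times the stated integral, since $N(r)\ge2$ for $r<1/2$.

If $\sW$ is a group, draw $w$ from the Haar probability measure. All balls of radius $r$ have the same Haar measure, which is at most $1/N(2r)$.
By Fubini's theorem, $\E[Q(B(w,r))]\le1/N(2r)$ for every $Q$.
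By Markov's inequality, $H_Q(w,r)\ge\frac12\log N(2r)$ with probability at least $1/4$.
Thus $\E[c(r,H_Q(w,r))]\ge\frac18c(r,\log N(2r))$. Integrate over $r$ and use \eqref{eq:scale}.

\section{Proof of Theorem~\ref{th:gibbs}}\label{app:gibbs}
Let $r_*$ denote the infimum in the theorem. We have $\min\{1,(n\eps)^{-1/2}\}\lesssim r_*\le1$.
For the upper bound, take $Q$ uniform on the centers of a minimal cover of radius $r$, and take $\gamma=\sqrt{2n\eps}$.
Apply Lemma~\ref{lm:tree} to this finite set, with a tree of depth one whose leaves are singletons.
It gives $I(S;W)\le\eps$ and $\Rex\le r+\log N(r)/\gamma+\gamma/(2n)$. The last term is $\lesssim r_*$.

For the lower bound, fix an $\eps$-stable Gibbs algorithm $(Q,\gamma)$ with worst-case excess risk $R$. We may assume $R\le1/32$, and $R>0$ by Theorem~\ref{th:lower}.

\emph{Accuracy needs a large $\gamma$.}
Let $r=5R$ and $k=N(2r)$, and choose $x$ with $Q(B(x,r))\le1/k$.
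Let $\mu$ be the point mass at the function $\min\{\rho(\cdot,x),r\}$. The normalizing constant of the Gibbs law is at least $e^{-\gamma r}$, so $\PP[W\in B(x,r)]\le e^{\gamma r}/k$.
If $\log k>2\gamma r$, this probability is at most $k^{-1/2}\le3/4$, and the excess risk is at least $r/4>R$. That is impossible. Hence
\begin{align}\label{eq:needle}
\log N(10R)\le10\gamma R .
\end{align}

\emph{Stability needs a small $\gamma$.}
Choose $x_0,x_1$ at distance $1$, and put $f=\rho(\cdot,x_0)$. For $|y|\le2$, the function
\begin{align*}
z_y=\frac14+\frac12\min\{f,1-f\}+\frac y4\Big(f-\frac12\Big)
\end{align*}
belongs to $\sZ$. Let $P_y\propto e^{-\gamma z_y}Q$ and $m(y)=\E_{P_y}f$.
Apply the risk guarantee to the point mass at $z_y$, comparing with $x_0$ and $x_1$. This gives
\begin{align*}
m(1)\le4R,\qquad m(-1)\ge1-4R,\qquad\E_{P_y}\min\{f,1-f\}\le4R\quad(|y|\le1).
\end{align*}
So $m(y_0)=1/2$ for some $y_0\in[-1,1]$, and ${\rm Var}_{P_{y_0}}f=\frac14-\E_{P_{y_0}}[f(1-f)]\ge\frac18$.

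For $|y-y_0|\le1/\gamma$, we have ${\rm d}P_y/{\rm d}P_{y_0}\ge e^{-1/4}$, and so ${\rm Var}_{P_y}f\ge1/12$.
Since $m'(y)=-\frac\gamma4{\rm Var}_{P_y}f$, it follows that for $|x|\le1$,
\begin{align*}
x\Big(\frac12-m(y_0+x)\Big)\ge\frac{|x|\min\{\gamma|x|,1\}}{48}.
\end{align*}
Now let $\mu$ be uniform on $\{z_{y_0-1},z_{y_0+1}\}$. Then $L_S=z_{y_0+Y}$, where $Y$ is an average of $n$ uniform signs.
By the Paley--Zygmund inequality, $|Y|\ge1/(2\sqrt n)$ with probability at least $3/16$. Using \eqref{eq:XR},
\begin{align*}
\sqrt{\frac{I(S;W)}{2n}}\ge{\rm gen}=\frac14\,\E\Big[Y\Big(\frac12-m(y_0+Y)\Big)\Big]\gtrsim\frac1{\sqrt n}\min\Big\{\frac\gamma{\sqrt n},1\Big\}.
\end{align*}
Thus $\eps\gtrsim\min\{\gamma^2/n,1\}$. If $\eps_0$ is small enough, this forces $\gamma\lesssim\sqrt{n\eps}$.
With \eqref{eq:needle}, we conclude that $r_*\le10R+10\gamma R/\sqrt{n\eps}\lesssim R$.

\section{Proof of Corollary~\ref{co:dp}}\label{app:dp}
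Letting $a\downarrow1$ shows that an $\eta$-zCDP algorithm has relative entropy at most $\eta$ between its output laws on neighboring datasets.
The first two inequalities of \eqref{eq:erasure} hold for any algorithm, and they show that it is $n\eta$-stable. This is the lower bound.

For the upper bound, consider the algorithm of Appendix~\ref{app:upper} on two neighboring datasets.
At a node $u$, the ratio $\log(p/q)$ has range at most $\omega_u$, and its mean under $p$ is at most $\omega_u^2/8$ by \eqref{eq:step}.
As in \cite{CeRo}, Hoeffding's lemma gives $\E_p[(p/q)^{a-1}]\le\exp(a(a-1)\omega_u^2/8)$.
By induction from the leaves, the algorithm is $\eta'$-zCDP, where $\eta'$ is the maximum over paths of $\sum_u\omega_u^2/8$.
By \eqref{eq:three} and \eqref{eq:path}, $\eta'\lesssim\beta F_n(\beta)/n$.

Take $\eps=n\eta$ and $\beta=\eps/(t\alpha_*)$, as in Appendix~\ref{app:cor}. Then $\eta'\lesssim t^{-2/3}\eta$.
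For a large universal $t$, the algorithm is therefore $\eta$-zCDP, and its excess risk is $\lesssim\alpha_*\asymp R_n(n\eta)$.

\end{document}
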